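\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EV}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Loc}{\mathcal{L}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\law}{\operatorname{law}}

\begin{document}
\title{Moment-Based Sensitivity Analysis Is Complete at Every Iteration of Probabilistic Loops with Standard Distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Moment-Based Sensitivity Analysis Is Complete at Every Iteration}
\institute{}
\maketitle

\begin{abstract}
Exact sensitivity analysis of probabilistic loops computes how moments depend on a parameter. Even the cube of a Normal variable shares its moments with other distributions, so it is unclear whether such an analysis can overlook the influence of a parameter. We prove that it cannot at any fixed iteration. Consider loops with polynomial assignments and guards that draw from standard distributions: finite, Normal, truncated Normal, Uniform, Exponential, Laplace, and Gamma or Beta with rational shapes. If two such loops produce the same moments after given numbers of iterations, they produce the same distribution. In particular, two polynomials in finitely many Gaussians with equal moments have equal distributions. The reason is that any two distribution functions in this class cross only finitely often. When branching depends only on discrete random choices, we also show that moment sensitivities determine the sensitivity of the whole distribution, and that finitely many of them detect whether it vanishes. Completeness fails in the limit: we give a terminating loop whose output distribution depends on a parameter although none of its moments does.
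\end{abstract}

\section{Introduction}

A probabilistic program describes a distribution, and that distribution usually depends on parameters that are only roughly known. Sensitivity analysis asks which parameters matter, and how much. Moosbrugger, M\"ullner and Kov\'acs~\cite{MMK} gave an exact and automatic method for unbounded loops. For a variable $x$ and a parameter $p$, it computes a closed form in the loop counter $n$ for the \emph{moment sensitivity} $\partial_p\E(x_n^k)$. They motivate higher moments as a way to get at the distribution of $x_n$.

The step from moments to distributions needs a justification. Take the loop in Figure~\ref{fig}(a), which is admissible in the sense of~\cite{MMK}. For $p=0$, the value $y_1$ is the cube of a Normal variable, and infinitely many other distributions have the same moments~\cite{Berg}. This is common for polynomials of degree at least three in Normal variables~\cite{Slud}. Uniqueness criteria such as Carleman's therefore do not apply. A parameter could conceivably move the distribution of a variable while all its moment sensitivities are zero. We show that this does happen for the value of $y$ upon termination of the loop in Figure~\ref{fig}(b).

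\begin{figure}[t]
\begin{minipage}[t]{0.35\textwidth}
\begin{verbatim}
(a)
x,y = 0,0
while true:
  g = Normal(0,1)
  x = x + g
  y = y + x**3 + p*x
end
\end{verbatim}
\end{minipage}\hfill
\begin{minipage}[t]{0.62\textwidth}
\begin{verbatim}
(b)
c,b = Bernoulli(p), Bernoulli(1/4)
e1,e2,e3,e4 = Exp(1),Exp(1),Exp(1),Exp(1)
x = e1 + c*b*(e2+e3+e4) + (1-c)*(e2+b*e3)
y,g = x**6, Bernoulli(1/9)
while g = 1:
  e = Gamma(4,1)
  x = x + e
  y,g = x**6, Bernoulli(1/9)
end
\end{verbatim}
\end{minipage}
\caption{Two admissible loops. In both, the moments of $y$ detect every change in the distribution of $y$ at each fixed iteration. Upon termination of (b), the distribution of $y$ depends on $p$ and its moments do not.}\label{fig}
\end{figure}

\emph{Our main result is that this never happens after a fixed number of iterations, provided the loop draws from standard distributions} (Definition~\ref{def:std}). The other solutions of the moment problem exist, but no such loop produces them. The result allows non-linear self-dependencies and branching on real-valued variables.

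\paragraph{\bf Our approach.}
Two distinct distribution functions with the same moments must cross infinitely often. We show that distribution functions of loop variables cross finitely often. Asymptotic expansions of the tails do not suffice for this. Two tails may have the same expansion to all orders, and the exponentially smaller remainder could oscillate. We write the difference of two tails as a Laplace integral of a semialgebraic volume and split it into contributions from the singularities of that volume. We then prove that a contribution whose expansion is zero vanishes identically.

\paragraph{\bf Our contributions.}
For loops with standard distributions we prove the following.
\begin{itemize}
\item At fixed iterations, distribution functions cross finitely often, and equal moments imply equal distributions (Theorems~\ref{thm:sign} and~\ref{thm:moments}).
\item If branching depends only on discrete choices, moment sensitivities determine distribution sensitivities (Theorem~\ref{thm:sens}). On a compact parameter box, finitely many moments control the Wasserstein distance at each iteration (Theorem~\ref{thm:finite}).
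\item For such loops with rational data and without truncated Normal draws, it is decidable whether a parameter influences the distribution at a given iteration (Theorem~\ref{thm:dec}).
\item Completeness fails upon termination, even for admissible loops (Theorem~\ref{thm:limit}).
\end{itemize}

\section{Preliminaries}

Semialgebraic sets and functions may have arbitrary real coefficients; see~\cite{BCR} for their basic properties. We write $f\sim g$ if $f/g\to1$.

\subsection{Probabilistic Loops}

We use the programming model of~\cite{MMK,Polar}. A loop has an initialization, a guard and a body. These are built from polynomial assignments, probabilistic choices, draws from distributions with constant parameters, and if-statements. Conditions are Boolean combinations of polynomial inequalities. For a tuple $y$ of variables, $y_n$ is its value after $n$ iterations. The state stays fixed once the guard fails. A loop is \emph{admissible} if all variables in conditions are finite-valued and no variable depends non-linearly on itself.

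\begin{definition}[Standard Distributions]\label{def:std}
The \emph{standard distributions} are those with finite support, the Normal, truncated Normal, Uniform, Exponential and Laplace distributions, and the Gamma and Beta distributions with rational shape parameters. A loop is \emph{standard} if it draws only from these.
\end{definition}

In a standard loop, $y_n$ is a piecewise polynomial function of finitely many draws, so all its moments are finite.

\subsection{Sensitivities}

To differentiate with respect to parameters, we need them to enter smoothly.

\begin{definition}[Discretely Branching Loop]
Let the parameters $p=(p_1,\dots,p_m)$ range over a compact box $\Pi$ with non-empty interior. A standard loop is \emph{discretely branching} if
\begin{enumerate}
\item its coefficients and discrete probabilities are polynomials in $p$,
\item its continuous distributions do not involve $p$, and
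\item the outcome of every condition is a function of the discrete random choices alone.
\end{enumerate}
\end{definition}

Symbolic locations and scales can be moved into assignments to meet the second requirement. The third corresponds to the finite-valued branching of~\cite{MMK}, when parameters enter neither the conditions nor the values tested. Dependencies between variables are unrestricted.

Sample in advance one value for every random statement in the initialization and the first $n$ iterations. Let $\omega$ range over the finitely many outcomes of the discrete samples, and let $\xi$ be the tuple of continuous samples. For a discretely branching loop there are polynomials $\pi_\omega$ and polynomial maps $P_\omega$ with
\begin{equation}\label{eq:mix}
\E_p(\varphi(y_n))=\sum_\omega \pi_\omega(p)\,\E\big(\varphi(P_\omega(\xi,p))\big).
\end{equation}
In particular, all moments are polynomials in $p$.

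\begin{definition}[Distribution Sensitivity]
Fix $p\in\Pi$ and a direction $v\in\R^m$, and denote the derivative at $p$ in direction $v$ by a dot. The \emph{distribution sensitivity} of $y_n$ is the derivative of~\eqref{eq:mix}, that is, the functional
\begin{equation}\label{eq:lambda}
\Lambda(\varphi)=\sum_\omega\E\big(\dot\pi_\omega\,\varphi(P_\omega)+\pi_\omega\,\nabla\varphi(P_\omega)\cdot\dot P_\omega\big).
\end{equation}
It is defined on all $C^1$ functions $\varphi$ such that $\varphi$ and $\nabla\varphi$ grow at most polynomially. Its values on monomials are the \emph{moment sensitivities} of~\cite{MMK}.
\end{definition}

\subsection{Volumes and Flat Functions}\label{sec:facts}

The proof of Theorem~\ref{thm:sign} uses three known results.

\begin{proposition}[Volumes Are Periods~\cite{Deligne,Katz,Nilsson}]\label{p:period}
Let $V(r,s)$ be a linear combination of functions $\operatorname{vol}(B_{r,s})$, each given by a semialgebraic family of bounded sets $B_{r,s}\subseteq\R^d$. There are a non-zero $\Delta\in\R[r,s]$ and a finite-rank local system $\Loc$ of holomorphic functions on $U=\C^2\setminus\{\Delta=0\}$ such that:
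\begin{enumerate}
\item On each component of $U\cap\R^2$, the function $V$ is a section of $\Loc$.
\item Along every rational curve $t\mapsto(r(t),s(t))$ that lies in $U$ for small $t\ne0$, the eigenvalues of the monodromy of $\Loc$ around $t=0$ are roots of unity.
\item If a section is continued along a continuous semialgebraic map from a simply connected semialgebraic set into $U$, the result is bounded by $C(1+|r|+|s|+1/|\Delta|)^A$ for some constants $C,A$.
\end{enumerate}
\end{proposition}

Here a local system is a finite-dimensional space of germs at each point, closed under analytic continuation along all paths. We recall how this form of the statement arises. The boundary of $B_{r,s}$ lies in an algebraic family of hypersurfaces $Y_{r,s}$. By Hardt's triviality theorem~\cite{BCR}, outside an algebraic curve $B_{r,s}$ defines a locally constant class in $H_d(\C^d,Y_{r,s})$. The volume is the period of the standard $d$-form on this class, and $\Loc$ is spanned by the periods on all classes. Item~2 is the monodromy theorem. Item~3 is the regularity of the Gauss--Manin connection: regularity gives the bound on each simplex of a finite semialgebraic triangulation of $U$, and the preimage of a simplex has finitely many components.

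A \emph{log-Puiseux germ} is a finite sum $\sum t^\alpha(\log t)^l g_{\alpha,l}(t)$ with $\alpha\in\Q$, $l\in\N$, and $g_{\alpha,l}$ holomorphic at $0$.

\begin{proposition}[Comte--Lion--Rolin~\cite{CLR}]\label{p:clr}
If $(B_t)_{t>0}$ is a globally subanalytic family of sets of finite volume, then $\operatorname{vol}(B_t)$ is a log-Puiseux germ for small $t>0$.
\end{proposition}

This covers families defined by polynomials and the exponential function restricted to a bounded interval.

A function on a sector with vertex $0$ is \emph{flat of order $k$} if, near $0$ in every closed subsector, it is bounded by $C\exp(-c|t|^{-k})$ for some $C,c>0$. Flat of order $\infty$ means zero.

\begin{proposition}[Relative Watson Lemma~\cite{MR,Loday}]\label{p:watson}
Let $0<k<k'\le\infty$, and let an open interval of directions of length greater than $\pi/k$ be covered by open intervals $I_\nu$. Let $f_\nu$ be holomorphic and flat of order $k$ on a sector with directions $I_\nu$. If all differences $f_\nu-f_\mu$ are flat of order $k'$ on the overlaps, then all $f_\nu$ are flat of order $k'$.
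\end{proposition}

The case $k'=\infty$ is Watson's classical lemma.

\section{Sensitivity Analysis of Distributions}

We first bound the oscillation of distribution functions (Section~\ref{sec:cross}). We then pass from moments to distributions (Section~\ref{sec:mom}), and from moment sensitivities to distribution sensitivities (Section~\ref{sec:sens}).

\subsection{Distribution Functions Cross Finitely Often}\label{sec:cross}

\begin{definition}[Exponential Volume]
Let $A\subseteq\R\times\R^d$ and $\ell\colon A\to[0,\infty)$ be semialgebraic. Assume that $B_{r,s}=\{\zeta:(s,\zeta)\in A,\ \ell(s,\zeta)\le r\}$ is bounded for all $r,s$. The function
\[
s\mapsto\int_{\{\zeta\,:\,(s,\zeta)\in A\}}e^{-\ell(s,\zeta)}\,d\zeta=\int_0^\infty e^{-r}\operatorname{vol}(B_{r,s})\,dr
\]
is an \emph{exponential volume}. We write $\EV$ for the real vector space spanned by all exponential volumes.
\end{definition}

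The two integrals agree by Fubini's theorem. They are finite because the diameter of $B_{r,s}$ is semialgebraic in $r$, and hence grows at most polynomially.

\begin{lemma}\label{lem:draws}
Let $\xi$ be a tuple of independent standard draws, $S$ a semialgebraic set and $w$ a polynomial. Then $s\mapsto\E(w(s,\xi)\,\mathbf 1_S(s,\xi))$ belongs to $\EV$.
\end{lemma}
\begin{proof}
We claim that $\xi$ is distributed as $f(\zeta)$, where $\zeta$ has density proportional to $e^{-\ell}$ on a semialgebraic set, $f$ and $\ell\ge0$ are semialgebraic, the sublevel sets of $\ell$ are bounded, and $f$ is bounded on each of them.

For Normal, truncated Normal, Uniform, Exponential and Laplace draws, take the identity for $f$. A finite distribution is a step function of a Uniform draw. For a Gamma draw of shape $a\in\Q$ and unit scale, take $f=\ell=\zeta^{1/a}$ on $(0,\infty)$. For an independent tuple, take the product of the domains and the sum of the functions $\ell$. A Beta draw is $G/(G+G')$ for independent Gamma draws $G,G'$. This proves the claim.

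Now split $w$ into its positive and negative parts $w^\pm$. Adding a coordinate $\eta$ with $0<\eta<w^\pm(s,f(\zeta))$ turns each part of the expectation into a multiple of an exponential volume.\qed
\end{proof}

\begin{theorem}[Finitely Many Sign Changes]\label{thm:sign}
Let $h\in\EV$.
\begin{enumerate}
\item Either $h(s)=0$ for all large $s$, or
\[
h(s)\sim c\,s^{\alpha}(\log s)^l\exp\big(-b(s^{1/N})\big)\qquad(s\to\infty)
\]
for a real $c\ne0$, a rational $\alpha$, integers $l\ge0$ and $N\ge1$, and a real polynomial $b$.
\item The real line splits into finitely many points and open intervals, on each of which $h$ is positive, negative, or zero.
\end{enumerate}
\end{theorem}

Appendix~\ref{app} proves item~1. In outline, put $s=t^{-N}$. The singularities in $r$ of the volume function gather in discs of fixed radius around points $\beta(t)$ that move apart as $t\to0$. Then $h$ is a sum of integrals along horizontal paths, one from each disc on the real axis. Each integral is $e^{-\beta(t)}$ times a function with an asymptotic series. If that series is zero, Proposition~\ref{p:watson} shows that the integral vanishes once its path is tilted slightly up or down. The horizontal integral then equals a sum of contributions from discs above the path, and also a sum of contributions from discs below it. The two sums involve different exponentials, so both are zero.

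\begin{proof}[of item 2 from item 1]
The space $\EV$ is closed under semialgebraic substitutions for $s$. Apply item~1 to $h(s)$, $h(-s)$ and $h(s_0\pm1/s)$ for $s_0\in\R$. It shows that the sign of $h$ is constant near $+\infty$, near $-\infty$, and on some open interval on either side of every $s_0$. Compactness of $[-\infty,\infty]$ gives the claim.\qed
\end{proof}

\begin{corollary}\label{cor:zero}
Let $h\in\EV$. If $qh$ is integrable with $\int_\R qh=0$ for every polynomial $q$, then $h=0$ outside a finite set.
\end{corollary}
\begin{proof}
By Theorem~\ref{thm:sign}, some non-zero polynomial $q$ satisfies $qh\ge0$ outside a finite set. As $\int qh=0$, there is no interval on which $h$ is positive or negative.\qed
\end{proof}

\subsection{From Moments to Distributions}\label{sec:mom}

\begin{theorem}[Moments Determine Distributions]\label{thm:moments}
Let $X$ and $Y$ be random vectors in $\R^j$, each a semialgebraic function of finitely many independent standard draws. If all their mixed moments are finite and equal, then $X$ and $Y$ have the same distribution.

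In particular, this holds for $X=y_n$ and $Y=y'_{n'}$, where $y$ and $y'$ are tuples of variables of two standard loops with arbitrary polynomial conditions and fixed real parameter values.
\end{theorem}
\begin{proof}
Suppose first that $j=1$. By Lemma~\ref{lem:draws}, $h(s)=\PP(X>s)-\PP(Y>s)$ belongs to $\EV$. It decays faster than every power of $|s|$, since all moments are finite. For a polynomial $q$ with antiderivative $Q$, Fubini's theorem gives
\[
\int_\R q(s)h(s)\,ds=\E(Q(X))-\E(Q(Y))=0 .
\]
By Corollary~\ref{cor:zero} and right-continuity, $h=0$.

For general $j$, the scalar case shows that $\theta\cdot X$ and $\theta\cdot Y$ have the same distribution for all $\theta\in\R^j$. Hence $X$ and $Y$ have the same characteristic function.

Finally, in a standard loop, $y_n$ is a semialgebraic function of the values sampled in advance for the initialization and the first $n$ iterations.\qed
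\end{proof}

Taking one loop with two parameter values, we see that a change of parameters changes the distribution of $y_n$ exactly when it changes some moment of $y_n$. The theorem also has consequences that do not mention programs.

\begin{corollary}[Gaussian Polynomials]\label{cor:gauss}
Let $Z$ be a standard Gaussian vector in $\R^m$, and let $P,Q$ be real polynomials of degree at most $d$.
\begin{enumerate}
\item There is a $K$, depending only on $m$ and $d$, such that $P(Z)$ and $Q(Z)$ have the same distribution whenever their first $K$ moments agree.
\item If $\E(P(Z)^aQ(Z)^b)=\E(P(Z)^a)\,\E(Q(Z)^b)$ for all $a,b\in\N$, then $P(Z)$ and $Q(Z)$ are independent.
\end{enumerate}
\end{corollary}
\begin{proof}
The differences $\E(P(Z)^k)-\E(Q(Z)^k)$ are polynomials in the coefficients of $P$ and $Q$. By Hilbert's basis theorem, finitely many of them generate the same ideal as all of them. So Theorem~\ref{thm:moments} gives item~1. For item~2, compare $(P(Z),Q(Z))$ with $(P(Z),Q(Z'))$, where $Z'$ is an independent copy of $Z$.\qed
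\end{proof}

\subsection{From Moment Sensitivities to Distribution Sensitivities}\label{sec:sens}

Sensitivities are usually evaluated at one nominal parameter value. Theorem~\ref{thm:moments} does not cover derivatives at a single point, but Theorem~\ref{thm:sign} does.

\begin{theorem}[Completeness of Moment Sensitivities]\label{thm:sens}
Let $\Lambda$ be the distribution sensitivity of $y_n$ in a discretely branching loop, at some parameter value and in some direction. If all moment sensitivities of $y_n$ vanish there, then $\Lambda=0$. More generally, two such distribution sensitivities that agree on all monomials are equal.
\end{theorem}
\begin{proof}
The difference of two functionals of the form~\eqref{eq:lambda} is again a finite sum of that form, with real coefficients. So it suffices to show that such a sum $\Lambda$ is zero if it vanishes on polynomials.

Suppose first that $y$ is a single variable. Let $\kappa(z,s)$ be $1$ if $0<s<z$, be $-1$ if $z<s<0$, and be $0$ otherwise. For $\varphi\in C^2$, Taylor's formula gives
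\begin{align*}
\varphi(z)&=\varphi(0)+\varphi'(0)z+\int(z-s)\kappa(z,s)\varphi''(s)\,ds,\\
\varphi'(z)&=\varphi'(0)+\int\kappa(z,s)\varphi''(s)\,ds.
\end{align*}
Assume that $\varphi''$ grows at most polynomially. Since $\Lambda$ vanishes on affine functions, Fubini's theorem yields $\Lambda(\varphi)=\int\varphi''h$, where
\[
h(s)=\sum_\omega\E\Big(\big(\dot\pi_\omega(P_\omega-s)+\pi_\omega\dot P_\omega\big)\,\kappa(P_\omega,s)\Big).
\]
By Lemma~\ref{lem:draws}, $h\in\EV$. Taking polynomials for $\varphi$ and applying Corollary~\ref{cor:zero}, we get $h=0$ almost everywhere. Thus $\Lambda(\cos)=\Lambda(\sin)=0$.

For a tuple $y$, apply this to $\theta\cdot y$. It shows that $\Lambda$ vanishes on $z\mapsto e^{i\theta\cdot z}$ for every $\theta$. By Fourier inversion, $\Lambda$ vanishes on smooth functions of compact support. Any other test function and its gradient are pointwise limits of such functions and their gradients, under a common polynomial bound. Dominated convergence in~\eqref{eq:lambda} finishes the proof.\qed
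\end{proof}

For a given loop, finitely many moments carry all this information. Let $W_1$ be the Wasserstein distance, that is, the largest difference of expectations over $1$-Lipschitz functions.

\begin{theorem}[Finitely Many Moments Suffice]\label{thm:finite}
For every discretely branching loop and tuple $y$ of its variables, there are $K\in\N$ and $a>0$ with the following properties. Below, $M$ ranges over the monomials in $y$ of degree at most $K$.
\begin{enumerate}
\item If the sensitivities of all $\E(M_i)$ with $i\le K$ vanish at $p$ in direction $v$, then so does the distribution sensitivity of $y_n$, for every $n$.
\item For every $n$ there is a constant $C_n$ such that, for all $p,q\in\Pi$,
\[
W_1\big(\law_p(y_n),\law_q(y_n)\big)\le C_n\max_{M,\ i\le K}|\E_p(M_i)-\E_q(M_i)|^{a}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Consider all moments of $y$ at all iterations. Their gradients generate a submodule of $\R[p]^m$, and the differences of their values at $p$ and $q$ generate an ideal of $\R[p,q]$. Both are finitely generated. Choose $K$ so that the moments of degree and iteration at most $K$ generate both. Item~1 now follows from Theorem~\ref{thm:sens}.

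Let $\delta(p,q)=\max_{M,\,i\le K}|\E_p(M_i)-\E_q(M_i)|$, and let $Z\subseteq\Pi^2$ be its zero set. By Theorem~\ref{thm:moments}, the two distributions of $y_n$ agree at every point of $Z$. The \L ojasiewicz inequality~\cite{BCR} gives $\operatorname{dist}((p,q),Z)\le C\delta(p,q)^a$ on $\Pi^2$, for some $C,a>0$. By~\eqref{eq:mix}, the map $p\mapsto\E_p(\varphi(y_n))$ is Lipschitz on $\Pi$, uniformly over $1$-Lipschitz $\varphi$ with $\varphi(0)=0$. So $p\mapsto\law_p(y_n)$ is Lipschitz for $W_1$. Item~2 follows from the triangle inequality through a point of $Z$ nearest to $(p,q)$.\qed
\end{proof}

The proof does not compute $K$ or $a$. The use of Hilbert's basis theorem together with real algebraic geometry follows Belkin and Sinha~\cite{BS}.

\section{Decidability and Limits}

\paragraph{Deciding whether a parameter matters.}
We say that $p_i$ \emph{influences} $y_n$ if two points of $\Pi$ that differ only in $p_i$ give different distributions of $y_n$. This compares transcendental integrals. Theorem~\ref{thm:moments} reduces it to a question about polynomials.

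\begin{theorem}[Decidability of Influence]\label{thm:dec}
Given a discretely branching loop with rational data and no truncated Normal draws, a tuple $y$, an iteration $n$ and a parameter $p_i$, it is decidable whether $p_i$ influences $y_n$.
\end{theorem}
\begin{proof}
Let $\theta$ be a tuple of indeterminates, $\mathbb K=\Q(p,\theta)$, and $u_k=\partial_{p_i}\E_p((\theta\cdot y_n)^k)\in\mathbb K$. By Theorem~\ref{thm:moments}, $p_i$ has no influence exactly when $u_k=0$ for all $k$. By~\eqref{eq:lambda}, $u_k$ is a sum of terms $\E(wP^k)$ and $k\,\E(wP^{k-1})$ with $w,P\in\mathbb K[\xi]$. We compute a linear recurrence with polynomial coefficients for $\E(wP^k)$, where we may assume $P\ne0$.

Write each Laplace draw as a shifted difference of Exponential draws. For each draw $\xi_j$, integration by parts gives a non-zero first-order differential operator $T_j$ over $\Q[\xi_j]$ such that $\E(T_jg)=0$ for all polynomials $g$. Up to location and scale, $T_jg$ is
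\[
g'-\xi g,\qquad \xi g'+(a-\xi)g,\qquad \xi(1-\xi)g'+(a-(a+b)\xi)g
\]
for Normal, Gamma and Beta draws, respectively. Exponential and Uniform draws are special cases.

Let $D$ be the Weyl algebra in $\xi$ over $\mathbb K(k)$. The left module $\mathcal M=\mathbb K(k)[\xi,1/P]\,P^k$ is holonomic by Bernstein's theorem. The right module $D/\sum_jT_jD$ is holonomic, being an external product of holonomic modules in one variable. Their tensor product $\mathcal M/\sum_jT_j\mathcal M$ is therefore finite-dimensional~\cite[Ch.~1]{Bjork}. Hence there is an identity
\[
\sum_{\nu=0}^{L}c_\nu(k)\,wP^{k+\nu}=\sum_jT_j\big(g_j(k,\xi)P^{k-e}\big)
\]
with $e\in\N$ and polynomials $c_\nu,g_j$ over $\mathbb K$, where $c_L\neq0$. Exhaustive search finds one. For integers $k>e$ it is an identity of polynomials, and taking expectations gives the recurrence.

By the effective closure properties of such recurrences~\cite{KP}, we obtain one for $u_k$, valid from a known index on. Its leading coefficient has finitely many integer roots. So $u$ vanishes identically if and only if a computable initial segment does.\qed
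\end{proof}

Choosing between two programs with probability $p$ shows that equality of their distributions at a given iteration is decidable as well, under the same assumptions.

\paragraph{The limit of infinitely many iterations.}
In~\cite{MMK}, guarded loops are handled by letting $n\to\infty$. This step can lose information.

\begin{theorem}[Incompleteness upon Termination]\label{thm:limit}
The loop in Figure~\ref{fig}(b) is admissible, discretely branching and almost surely terminating. Upon termination, all moments of $y$ are finite and independent of $p$, while
\[
\partial_p\,\PP(y\le s^6)=\tfrac{2}{\sqrt3}\,e^{-s}\sin(s/\sqrt3)\qquad(s\ge0).
\]
\end{theorem}
\begin{proof}
The only guard variable is a Bernoulli draw, and the only self-dependency is the linear one of $x$. The body runs $j$ times with probability $\frac89\,9^{-j}$. The final $x$ is a sum of a random number of independent Exponential draws. With $z=1/(1+u)$,
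\[
\E(e^{-ux})=\frac{p(3z+z^4)+(1-p)(3z^2+z^3)}{4}\cdot\frac{8/9}{1-z^4/9}.
\]
This holds for $u$ in a neighborhood of $0$ and for all $u>0$, so all moments are finite. Since $3z-3z^2-z^3+z^4=3z(1-z)(1-z^2/3)$,
\[
\partial_p\E(e^{-ux})=\frac23\cdot\frac{z(1-z)}{1+z^2/3}=\frac23\cdot\frac{u}{(1+u)^2+1/3}.
\]
Dividing by $u$ and inverting the Laplace transform gives the stated formula for $\partial_p\PP(x\le s)$. For $k\ge1$ it follows that
\[
\partial_p\E(y^k)=-\int_0^\infty6k\,s^{6k-1}\,\partial_p\PP(x\le s)\,ds
=-\tfrac{2}{\sqrt3}\,(6k)!\,\im\,(1-i/\sqrt3)^{-6k}.
\]
This is zero because $1-i/\sqrt3$ has argument $-\pi/6$.\qed
\end{proof}

The loop realizes a perturbation of the kind found by Stieltjes~\cite{Stieltjes}. Some restriction on the primitive distributions is also necessary: allowing the final distributions of $x$ for $p=0$ and $p=1$ as primitives would refute Theorem~\ref{thm:moments}.

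\section{Related Work}

\paragraph{Sensitivities and Distributions of Programs.}
The closest work is~\cite{MMK}, which computes moment sensitivities on top of the moment analysis of~\cite{Polar}; see~\cite{Polar26} for a recent account. Distributions of finite-valued variables are recovered exactly from moments in~\cite{Polar}, and more general distributions are estimated from moments in~\cite{Karimi}. Our results show that, at fixed iterations of standard loops, the moments lose no information even for unbounded variables. Wang et al.~\cite{Wang} prove Lipschitz bounds on expected outputs. Karwowski, Nielsen and Staton~\cite{KNS} study the information geometry of probabilistic programs and discuss loops as a possible extension. Ma et al.~\cite{Ma} treat inference and equivalence for discrete loops through generating functions.

\paragraph{Moment Problems.}
Berg~\cite{Berg} and Slud~\cite{Slud} ask whether a Gaussian polynomial is determined by its moments among \emph{all} distributions, and the answer is often negative. We ask for uniqueness within a class. For two homogeneous polynomials of the same degree this is easy, because polar coordinates reduce it to a moment problem on a compact interval. We know of no earlier proof for arbitrary polynomials in several Gaussians. The learning results of~\cite{BS} assume that moments identify the distribution. Theorem~\ref{thm:moments} proves this identifiability within our class. The link between sign changes and moments in Corollary~\ref{cor:zero} is classical.

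\paragraph{Exponential Integrals.}
Splitting a Laplace integral into contributions from singularities is a standard part of the saddle point method~\cite{Pham}. The nested sectors in our proof are those of multisummability in the form of Malgrange and Ramis~\cite{MR}. Van den Dries and Speissegger~\cite{DS} used multisummability to prove o-minimality, a strong form of non-oscillation. The theorem of~\cite{CLR} gives non-oscillation for volumes of subanalytic sets, but does not allow the weight $e^{-\ell}$ with unbounded $\ell$.

\section{Conclusion}

For loops with standard distributions, moments detect every change of distribution at every fixed iteration. For discretely branching loops, moment sensitivities also determine the sensitivity of the distribution. Upon termination, the moments of a variable can miss the influence of a parameter entirely. We leave open an effective bound on the number of moments needed, and the extension to draws such as Poisson or Gamma with irrational shape.

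\begin{thebibliography}{99}
\bibitem{BS} Belkin, M., Sinha, K.: Polynomial learning of distribution families. In: FOCS (2010)
\bibitem{Berg} Berg, C.: The cube of a normal distribution is indeterminate. Ann. Probab. 16 (1988)
\bibitem{Bjork} Bj\"ork, J.-E.: Rings of Differential Operators. North-Holland (1979)
\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry. Springer (1998)
\bibitem{CLR} Comte, G., Lion, J.-M., Rolin, J.-P.: Nature log-analytique du volume des sous-analytiques. Illinois J. Math. 44 (2000)
\bibitem{Deligne} Deligne, P.: \'Equations diff\'erentielles \`a points singuliers r\'eguliers. LNM 163, Springer (1970)
\bibitem{DS} van den Dries, L., Speissegger, P.: The field of reals with multisummable series and the exponential function. Proc. London Math. Soc. 81 (2000)
\bibitem{Karimi} Karimi, A., Moosbrugger, M., Stankovi\v{c}, M., Kov\'acs, L., Bartocci, E., Bura, E.: Distribution estimation for probabilistic loops. In: QEST (2022)
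\bibitem{KNS} Karwowski, J., Nielsen, F., Staton, S.: Compositional information geometry of probabilistic programs. arXiv:2610.17886 (2026)
\bibitem{Katz} Katz, N.: Nilpotent connections and the monodromy theorem. Publ. Math. IH\'ES 39 (1970)
\bibitem{KP} Kauers, M., Paule, P.: The Concrete Tetrahedron. Springer (2011)
\bibitem{Loday} Loday-Richaud, M.: Divergent Series, Summability and Resurgence II. LNM 2154, Springer (2016)
\bibitem{Ma} Ma, B., Yang, M., Chen, M., Feng, S., Zhou, L., Yin, J.: Probabilistic loop kernels: exact inference and equivalence. arXiv:2612.01773 (2026)
\bibitem{MR} Malgrange, B., Ramis, J.-P.: Fonctions multisommables. Ann. Inst. Fourier 42 (1992)
\bibitem{Polar26} Moosbrugger, M., M\"ullner, J., Bartocci, E., Kov\'acs, L.: Polar: an algebraic analyzer for (probabilistic) loops. arXiv:2602.14573 (2026)
\bibitem{MMK} Moosbrugger, M., M\"ullner, J., Kov\'acs, L.: Automated sensitivity analysis for probabilistic loops. arXiv:2305.15259 (2023)
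\bibitem{Polar} Moosbrugger, M., Stankovi\v{c}, M., Bartocci, E., Kov\'acs, L.: This is the moment for probabilistic loops. Proc. ACM Program. Lang. 6, OOPSLA2 (2022)
\bibitem{Nilsson} Nilsson, N.: Some growth and ramification properties of certain integrals on algebraic manifolds. Ark. Mat. 5 (1965)
\bibitem{Pham} Pham, F.: Vanishing homologies and the $n$ variable saddlepoint method. Proc. Sympos. Pure Math. 40 (1983)
\bibitem{Slud} Slud, E.: The moment problem for polynomial forms in normal random variables. Ann. Probab. 21 (1993)
\bibitem{Stieltjes} Stieltjes, T.J.: Recherches sur les fractions continues. Ann. Fac. Sci. Toulouse 8 (1894)
\bibitem{Wang} Wang, P., Fu, H., Chatterjee, K., Deng, Y., Xu, M.: Proving expected sensitivity of probabilistic programs with randomized variable-dependent termination time. Proc. ACM Program. Lang. 4, POPL (2020)
\end{thebibliography}

\appendix
\section{Appendix: Proof of Theorem~\ref{thm:sign}, Item 1}\label{app}

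Write $h(s)=\int_\R e^{-r}V(r,s)\,dr$, where $V$ is a linear combination of volumes and $V=0$ for $r<0$. Take $\Delta$ and $\Loc$ from Proposition~\ref{p:period}. We may assume that $r$ divides $\Delta$. Throughout, $|t|$ is small, and functions of real $t$ are regarded as germs at $0^+$.

\subsection{Discs and Horizontal Paths}

By Puiseux's theorem, there is an $N$ such that the roots of $\Delta(\cdot,t^{-N})$ are convergent Laurent series in $t$. Let $\B$ be the finite set of their polar parts. Its elements are complex polynomials in $1/t$ without constant term, and $0\in\B$. Fix $R>1$ such that every root is within distance $R-1$ of its polar part, and put
\[
D_\beta=\{r\in\C:|r-\beta(t)|<R\}\qquad(\beta\in\B).
\]
The distance between any two of these discs is at least a constant times $1/|t|$.

For a section $\rho$ of $\Loc$, write $\rho(r,t)$ for its value at $(r,t^{-N})$. Outside the discs, $|\Delta|$ is bounded below. Item~3 of Proposition~\ref{p:period} therefore gives
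\begin{equation}\label{eq:growth}
|\rho(r,t)|\le C\,(|r|+1/|t|)^A
\end{equation}
along each family of paths used below. Indeed, these families consist of finitely many segments, rays and circular arcs that avoid the discs and depend semialgebraically on $t$.

A \emph{branch at $\beta$} is a section of $\Loc$ along the curve $r=\beta(t)+R$, $t>0$. We continue it first along this curve to complex $t$, on the Riemann surface of $\log t$, and then in $r$ along the path of integration.

Fix $a>0$ so small that two conditions hold for all $\beta\in\B$. First, $2a<|\lambda|$ for the leading coefficient $\lambda$ of every difference $\beta'-\beta$ with $\beta'\ne\beta$. Second, $\beta(t)+u$ lies outside all discs whenever $R\le u\le2a/|t|$.

\begin{lemma}[Local Form]\label{lem:local}
Let $\rho$ be a branch at $\beta$. Let $u$ range over a fixed arc of the circle $|u|=R$, or over the real interval $R\le u\le2a/|t|$. Then
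\[
\rho(\beta(t)+u,t)=\sum_{\alpha,l}t^\alpha(\log t)^l\,g_{\alpha,l}(u,t),
\]
where the sum is finite, the $\alpha$ are rational, and the $g_{\alpha,l}$ are bounded, single-valued, continuous in $u$, and holomorphic in $t$, including at $t=0$.
\end{lemma}
\begin{proof}
The fundamental group of the domain of $(u,t)$ is generated by a loop of $t$ around $0$. Write the monodromy of a basis of sections as $e^{2\pi iL}$. By item~2 of Proposition~\ref{p:period}, the matrix $L$ has rational eigenvalues. Multiplying the basis by $t^{-L}$ makes it single-valued. By~\eqref{eq:growth} and $|u|=O(1/|t|)$, the result is bounded by a fixed power of $1/|t|$. Lowering the exponents $\alpha$ by an integer makes it bounded, and the singularity at $t=0$ is then removable.\qed
\end{proof}

For real $t$, $\im\beta(t)$ is a real polynomial in $1/t$ without constant term. Discs with the same polynomial $\im\beta$ form a \emph{row}. The vertical distance between different rows tends to infinity. Let $L_\beta$ be the path that starts at $\beta(t)+R$, runs horizontally to $+\infty$, and passes every later disc of the row along its upper semicircle. Let $\F_\beta$ be the complex vector space of all functions
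\begin{equation}\label{eq:F}
F(t)=e^{-\beta(t)}J(t)+\int_{L_\beta}e^{-r}\rho(r,t)\,dr,
\end{equation}
where $J$ is a log-Puiseux germ and $\rho$ is a branch at $\beta$.

\begin{lemma}[Pieces]\label{lem:pieces}
Let $\rho$ be a section of $\Loc$ along one of the following paths, depending continuously on $t>0$. The integral of $e^{-r}\rho$ lies
\begin{enumerate}
\item in $\F_\beta$, for the upper or lower semicircle of $D_\beta$;
\item in $\F_\beta$, for the horizontal ray to the right of the last disc $D_\beta$ of a row;
\item in $\F_\beta+\F_{\beta'}$, for the horizontal segment between consecutive discs $D_\beta,D_{\beta'}$ of a row.
\end{enumerate}
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:local}, the first integral is $e^{-\beta}$ times a log-Puiseux germ. The second path is $L_\beta$. The third is $L_\beta$ with the upper semicircle of $D_{\beta'}$ and the path $L_{\beta'}$ removed.\qed
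\end{proof}

The heart of the proof is the following statement.

\begin{lemma}[Dichotomy]\label{lem:dich}
Every $F\in\F_\beta$ is either zero or satisfies
\begin{equation}\label{eq:asym}
F(t)\sim c\,e^{-\beta(t)}\,t^\alpha(\log t)^l\qquad(t\to0^+)
\end{equation}
for some $c\in\C\setminus\{0\}$, $\alpha\in\Q$ and $l\in\N$.
\end{lemma}

We prove it in the next three subsections. Fix $\beta$, $J$, $\rho$ and $F$ as in~\eqref{eq:F}, and use the coordinate $u=r-\beta(t)$. For a path $\gamma$ starting at $u=R$, put
\[
H[\gamma](t)=J(t)+\int_\gamma e^{-u}\rho(\beta(t)+u,t)\,du .
\]
Thus $F=e^{-\beta}H[L_\beta]$.

\subsection{The Asymptotic Series}

Let $H^0=H[\gamma]$ for the real segment $\gamma=[R,a/|t|]$. This is defined for complex $t$. For real $t$, estimate~\eqref{eq:growth} gives
\begin{equation}\label{eq:trunc}
H[L_\beta]-H^0=O(e^{-a/(2t)}).
\end{equation}

Expand $\rho$ by Lemma~\ref{lem:local}, and write $J=\sum t^\alpha(\log t)^lJ_{\alpha,l}(t)$. After lowering exponents and adding zero terms, both sums use the same pairs $(\alpha,l)$, and distinct $\alpha$ are distinct modulo $\mathbb Z$.

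Fix one pair, and write $g=g_{\alpha,l}=\sum_jg_j(u)t^j$. Cauchy's estimate on $|t|\le2a/u$ gives $|g_j(u)|\le C(u/2a)^j$. Hence, for every $M$,
\begin{align*}
\Big|g-\sum_{j<M}g_jt^j\Big|&\le2C(u|t|/a)^M&&\text{if }u\le a/|t|,\\
\Big|\sum_{j<M}g_jt^j\Big|&\le2C(u|t|/a)^M&&\text{if }u\ge a/|t|.
\end{align*}
Put $a_j=\int_R^\infty e^{-u}g_j(u)\,du$. Integrating both bounds against $e^{-u}$ gives
\begin{equation}\label{eq:gevrey}
\Big|\int_R^{a/|t|}e^{-u}g(u,t)\,du-\sum_{j<M}a_jt^j\Big|\le2C\,M!\,(|t|/a)^M .
\end{equation}
Define the formal power series $\widehat H_{\alpha,l}=J_{\alpha,l}+\sum_ja_jt^j$.

If some $\widehat H_{\alpha,l}$ is non-zero, then~\eqref{eq:trunc} and~\eqref{eq:gevrey} give~\eqref{eq:asym}. The leading term is the one with the least power of $t$ and, among those, the greatest power of $\log t$.

\emph{From now on, assume that all $\widehat H_{\alpha,l}$ are zero.} We must show $F=0$. By~\eqref{eq:gevrey} and the convergence of $J_{\alpha,l}$, the factor of $t^\alpha(\log t)^l$ in $H^0$ is at most $C_1^{M+1}M!\,|t|^M$ for every $M$. Choosing $M=\lfloor1/(eC_1|t|)\rfloor$ shows that $H^0$ is flat of order $1$ in every direction.

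\subsection{The Integrals along Tilted Paths Vanish}

For $\beta'\ne\beta$, write $\beta'-\beta=\lambda t^{-j}(1+O(t))$ with $\lambda\ne0$, and call $j$ the \emph{level} of $D_{\beta'}$. Let $K\ge1$ bound all levels. Choose $0<\varepsilon<\pi/16$ such that no such $\lambda$ satisfies $0<|\arg\lambda|\le4\varepsilon$.

For real $t$, let $\gamma^\pm$ run from $R$ to $a/t$, then along the circle $|u|=a/t$ to the argument $\pm2\varepsilon$, and then radially to infinity.

\medskip\noindent\emph{Claim: $H[\gamma^+]=H[\gamma^-]=0$.}
\medskip

We treat $\gamma^+$; the other case is symmetric. For complex $t$, put $\phi=-\arg t$. For $1\le k\le K$, let
\[
I_k=\Big(-\frac{\pi/2+3\varepsilon}{k},\ \frac{\pi/2-\varepsilon}{k}\Big).
\]
This is the set of $\phi$ such that $|\theta+k\phi|<\pi/2$ for some $\theta\in[\varepsilon,3\varepsilon]$. Its length exceeds $\pi/k$, and $I_1\supseteq\dots\supseteq I_K\ni0$.

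Fix $k$ and $\phi_0\in I_k$. Choose $\theta_1,\dots,\theta_k\in[\varepsilon,3\varepsilon]$ with $|\theta_j+j\phi_0|<\pi/2$ for all $j\le k$. For $\phi$ near $\phi_0$, define a path as follows.
\begin{enumerate}
\item Go from $R$ to $a/|t|$ along the real axis.
\item For $j=1,\dots,k$ in turn, follow the circle $|u|=a|t|^{-j}$ within the right half-plane to the argument $\theta_j+j\phi$. Then go radially to the radius $a|t|^{-j-1}$, or to infinity if $j=K$.
\item If $k<K$, follow the last circle within the right half-plane to the point $a\,e^{-i(k+1)\phi_0}\,t^{-k-1}$.
\end{enumerate}

This path avoids all discs. The circles do so because $2a<|\lambda|$. The $j$th radial part can only meet discs of level $j$. Those lie at arguments $\arg\lambda+j\phi+o(1)$, and $\theta_j$ differs from $\arg\lambda$ by at least $\varepsilon$.

Let $H^k$ be the value of $H[\cdot]$ on this path. It is holomorphic in $t$ on a small sector around the direction $\phi_0$. Indeed, the path varies continuously, its finite endpoints are holomorphic in $t$, and for $k=K$ the integrand decays exponentially around the final ray. The whole path lies in a sector $|\arg u|\le\pi/2-\eta$ with $\eta>0$. By~\eqref{eq:growth}, the integral over any part of it with $|u|\ge a|t|^{-j}$ is therefore flat of order $j$. This has two consequences.

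\begin{itemize}
\item[(i)] For the same choices of $\phi_0$ and $\theta_j$, the difference $H^k-H^{k-1}$ is flat of order $k$. The two paths agree until they reach the radius $a|t|^{-k}$.
\item[(ii)] Two functions $H^k$ obtained from different choices differ on their overlap by a function that is flat of order $k+1$ if $k<K$, and by zero if $k=K$. To see this, interpolate linearly between the two choices of each $\theta_j$. This deforms one path into the other within the right half-plane without meeting a disc. For $k<K$ an arc of the circle $|u|=a|t|^{-k-1}$ is left over. For $k=K$ the arc at infinity contributes nothing.
\end{itemize}

We now argue by induction on $k$. Suppose all functions $H^{k-1}$ are flat of order $k$, as we have shown for $k=1$. By (i), all $H^k$ are flat of order $k$. Their directions cover $I_k$. By (ii) and Proposition~\ref{p:watson}, they are flat of order $k+1$ if $k<K$, and zero if $k=K$.

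For real $t$, $\phi_0=0$ and $\theta_1=\dots=\theta_K=2\varepsilon$, the path defining $H^K$ is $\gamma^+$. This proves the claim.

\subsection{The Horizontal Integral Vanishes}

Discs may still lie between $L_\beta$ and $\gamma^\pm$. For instance, $\beta'=\beta+t^{-2}+it^{-1}$ could contribute an oscillating term. We exclude this by comparing the two sides.

Write $\beta'\succ\beta$ if the leading coefficient of $\beta'-\beta$ is real and positive. This is a strict partial order on the finite set $\B$. By downward induction, we may assume that Lemma~\ref{lem:dich} holds for all $\beta'\succ\beta$. Comparing imaginary parts for small real $t$, put
\[
\B^+=\{\beta'\succ\beta:\im\beta'>\im\beta\},\qquad
\B^-=\{\beta'\succ\beta:\im\beta'\le\im\beta\}.
\]
By the choice of $\varepsilon$, the discs between $L_\beta$ and $\gamma^\pm$ are exactly those of $\B^\pm$. If a disc belongs to $\B^\pm$, so do all discs to its right in the same row.

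Take the region between $L_\beta$ and $\gamma^\pm$. Remove these discs, and cut along the horizontal half-line to the right of each. What remains is simply connected and varies by an isotopy with $t$. So $\rho$ extends to it as a single-valued function, continuously in $t$. Apply Cauchy's theorem; by~\eqref{eq:growth}, there is no contribution from infinity. It expresses the difference of the integrals of $e^{-r}\rho$ along $L_\beta$ and $\gamma^\pm$ as a finite sum of integrals over semicircles, segments and rays attached to discs of $\B^\pm$. By the claim and Lemma~\ref{lem:pieces},
\begin{equation}\label{eq:two}
F=\sum_{\beta'\in\B^+}F_{\beta'}\qquad\text{and}\qquad F=\sum_{\beta'\in\B^-}F_{\beta'},
\end{equation}
for some $F_{\beta'}\in\F_{\beta'}$.

The sets $\B^+$ and $\B^-$ are disjoint. Subtracting gives a relation $\sum\pm F_{\beta'}=0$ in which each $\beta'$ occurs once. Suppose some term is non-zero. By the induction hypothesis, every non-zero term satisfies~\eqref{eq:asym}. The terms of the largest order of magnitude share $\operatorname{Re}\beta'$, $\alpha$ and $l$. Dividing by this order of magnitude and putting $x=1/t$, we get
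\[
\sum_\nu c_\nu\,e^{-iq_\nu(x)}\longrightarrow0\qquad(x\to\infty).
\]
Here the sum is non-empty, all $c_\nu$ are non-zero, and the $q_\nu$ are distinct real polynomials without constant term. For every non-constant real polynomial $q$, integration by parts gives $\int_1^Xe^{iq(x)}dx=O(1)$. So the mean of the squared modulus of the sum over $[1,X]$ tends to $\sum|c_\nu|^2>0$, a contradiction.

Hence all $F_{\beta'}$ vanish, and~\eqref{eq:two} gives $F=0$. This proves Lemma~\ref{lem:dich}.

\subsection{End of the Proof}

Let $\beta_1,\dots,\beta_m$ be the elements of $\B$ with real coefficients, ordered from left to right. Their discs form one row, and no other disc meets the real axis. Since $0\in\B$, we have $V=0$ to the left of $D_{\beta_1}$. Split the integral $h(t^{-N})=\int e^{-r}V(r,t^{-N})\,dr$ at the points $\beta_j(t)\pm R$.

The part inside $D_{\beta_j}$ is
\[
e^{-\beta_j(t)}\int_{-R}^Re^{-u}\,V(\beta_j(t)+u,t^{-N})\,du .
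\]
The integral here is a linear combination of volumes of globally subanalytic families
\[
\{(u,\eta,\zeta):|u|\le R,\ 0<\eta<e^{-u},\ \zeta\in B_{\beta_j(t)+u,\,t^{-N}}\}.
\]
By Proposition~\ref{p:clr}, it is a log-Puiseux germ. So this part lies in $\F_{\beta_j}$.

On each segment between consecutive discs, and on the final ray, $\Delta$ does not vanish. There $V$ is a section of $\Loc$, and Lemma~\ref{lem:pieces} applies. Altogether,
\[
h(t^{-N})=F_1(t)+\dots+F_m(t)\qquad\text{with }F_j\in\F_{\beta_j}.
\]

If all $F_j$ are zero, then $h(s)=0$ for all large $s$. Otherwise, let $j$ be least with $F_j\ne0$. For $j'>j$, the difference $\beta_{j'}-\beta_j$ is at least a positive constant times $1/t$. Lemma~\ref{lem:dich} therefore gives
\[
h(t^{-N})\sim c\,e^{-\beta_j(t)}\,t^\alpha(\log t)^l .
\]
The constant $c$ is real because $h$ and $\beta_j$ are. Substituting $t=s^{-1/N}$ proves item~1 of Theorem~\ref{thm:sign}.\qed

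\end{document}
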